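# CRITICAL TOLERANCES FOR ANDERSON ACCELERATION WITH WARM-STARTED FUNCTION EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Anderson acceleration in the Euclidean norm when each function evaluation is an inner solve that starts from the previous inner state and reduces its error by a fixed factor $\eta$. For contraction constant $c$, Picard iteration converges for all such solves exactly when $\eta<(1-c)/(1+c)$. For every fixed depth $m\ge1$ and every fixed, sufficiently large bound $M_\alpha$ on the mixing coefficients, we prove that the worst-case threshold for local convergence of Anderson acceleration has exact order $(1-c)^{3/2}$ as $c\to1$. For fixed $m\ge2$ and $c$, it has exact order $1/M_\alpha$ as $M_\alpha\to\infty$. At depth one, we obtain divergence for arbitrarily small $\eta$ from a scalar linear problem with a stationary linear inner solver, suitable $c$ near $1/2$, and special initial data.

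**Key words.** Anderson acceleration, inexact inner solves, warm starts, lower bounds

**AMS subject classifications.** 65H10, 65B99

## 1. Introduction.

Let $G$ be a contraction on a subset of $R^N$, with constant $c$ and fixed point $u^*$. Anderson acceleration [1] of depth $m$, or Anderson($m$), replaces the Picard step $u_{k+1}=G(u_k)$ by an affine combination of the last $m+1$ values of $G$. The coefficients minimize the norm of the same combination of the residuals $F(u)=G(u)-u$. We write $e=u-u^*$. All vector norms in this paper are Euclidean.

Toth and Kelley [12] proved local convergence with any factor $q\in(c,1)$, provided that $G$ is smooth and the $\ell^1$ norms of the coefficients are bounded by some $M_\alpha$. Toth, Ellis, Evans, Hamilton, Kelley, Pawlowski, and Slattery [11] allowed evaluation errors of size at most $\epsilon_0$. For small $\epsilon_0$ and $e_0$ their local improvement estimate has the form

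$$\|e_k\|\le q^k\,\frac{1+c}{1-c}\,\|e_0\|+O\!\left(\frac{M_\alpha\epsilon_0}{(1-c)(1-q)}\right).$$

The reactor computations in [11, section 3.2] raise a question that this estimate does not answer. There the errors come from single-physics solves. Picard iteration performed well when the fuel code had relative tolerance $10^{-2}$, whereas Anderson acceleration needed $10^{-3}$. The authors suggested that acceleration may demand more accurate evaluations.

We prove that it does, in the worst case, for inner solves that start from their previous state and stop at a relative tolerance. For such solves local improvement can be strengthened to convergence. However, the tolerance must be smaller than the one for Picard iteration by a factor of order $\sqrt{1-c}$.

### 1.1. Errors from warm starts.

We write $G(u)=r(X(u))$. Here $X(u)$ is the exact solution of the inner problem with coupling data $u$, and $r$ transfers an inner state to new coupling data.

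ASSUMPTION 1.1. *The map $X$, with values in $R^{N'}$, has Lipschitz constant $c\in(0,1)$ in a ball about $u^*$. The map $r:R^{N'}\to R^N$ has Lipschitz constant $1$, and $G$ is differentiable at $u^*$.*

**Algorithm 1.** Anderson acceleration with warm starts.

Given $u_0$, $x_{-1}$, $m$, and $\eta>0$, do the following for $k=0,1,\dots$.

1. Compute $x_k$ such that
$$\|x_k-X(u_k)\|\le\eta\,\|x_{k-1}-X(u_k)\|. \tag{1}$$
2. Set $g_k=r(x_k)$, $f_k=g_k-u_k$, and $m_k=\min(m,k)$.
3. Minimize $\|\sum_{j=k-m_k}^k\alpha_j^kf_j\|$ subject to $\sum_j\alpha_j^k=1$.
4. Set $u_{k+1}=\sum_j\alpha_j^kg_j$.

For a linear inner problem, a relative residual test implies (1) with $\eta$ equal to the tolerance times the inner condition number. A *run* is any sequence consistent with Algorithm 1. For any sequence $y$ we put

$$\bar y_k=\sum_j\alpha_j^ky_j,\qquad \Delta y_k=y_k-y_{k-1}.$$

Thus $u_{k+1}=\bar u_k+\bar f_k$. As in [11, 12], we bound the coefficients.

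ASSUMPTION 1.2. *For all $k\ge0$, $\sum_j|\alpha_j^k|\le M_\alpha$.*

Let $x^*=X(u^*)$. The *critical tolerance* $\eta_m(c,M_\alpha)$ is the supremum of the $\eta$ with the following property: for every problem satisfying Assumption 1.1, every run that satisfies Assumption 1.2 and starts sufficiently near $(u^*,x^*)$ converges to $u^*$.

For Picard iteration, which is the case $m=0$, we have $u_k=r(x_{k-1})$ and hence

$$\|x_k-x^*\|\le\big(c+\eta(1+c)\big)\|x_{k-1}-x^*\|,\qquad k\ge1.$$

Equality is attainable when $X(u)=-cu$ and $r$ is the identity. So $\eta_0=(1-c)/(1+c)$.

For $m\ge1$, Theorems 1 and 2 give

$$\frac{(1-c)^{3/2}}{27M_\alpha\sqrt{m+1}}\le\eta_m(c,M_\alpha)\le C_m(1-c)^{3/2}. \tag{2}$$

The upper bound holds when $M_\alpha\ge M_m$ and $c>c_m$, where $C_m$, $M_m$, and $c_m<1$ depend only on $m$. Theorem 3 shows that, for fixed $m\ge2$ and $c$, the factor $1/M_\alpha$ in the lower bound is also necessary. These upper bounds use worst-case inner errors. Theorem 4 gives divergence at depth one with an ordinary linear inner solver.

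### 1.2. Related work.

Birken [2] showed that a suitable relative stopping test for the inner solver lets Picard iteration converge to the exact solution. Xue [13] analyzed Anderson acceleration with errors proportional to the outer residual. The errors allowed by (1) are instead governed by the outer steps, which can be far larger. Lupo Pasini and Laiu [8] studied approximate calculations within Anderson acceleration, and Coleman and Sosonkina [3] observed failures caused by stale data in experiments. We know of no earlier sharp threshold for Anderson acceleration under (1).

Failure with exact evaluations of nonlinear contractions is shown in [7, 9, 10]. Our examples are linear, so with exact evaluations they would converge from every initial iterate [12]. The example in subsection 3.1 shares one device with that of Quartz, Liu, and De Sterck [10]: it lies in $R^m$, where a full window of residuals can cancel with unique coefficients.

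## 2. Theory.

In this section we prove the two halves of (2).

### 2.1. A sufficient tolerance.

The analysis in [11] uses the minimization through the inequality $\|\bar f_k\|\le\|f_k\|$. Like [5], we keep track of the gain from the least-squares problem. A long step permits a large inner error, but it also changes the residual, and that change produces a gain. We compare the two effects in an exponentially weighted norm, as in small-gain arguments [4].

THEOREM 1. *Let Assumption 1.1 hold, let $m\ge1$ and $q\in(c,1)$, and let*

$$\eta\le\frac{q^{m+2}(q-c)\sqrt{1-c}}{27M_\alpha\sqrt{m+1}}. \tag{3}$$

*Then there is $C$ such that every run which satisfies Assumption 1.2 and has $R_0=\|e_0\|+\|x_{-1}-x^*\|$ sufficiently small obeys $\|e_k\|\le CR_0q^k$ for all $k\ge0$.*

*Proof.* Set

$$h=1-c,\qquad d=q-c,\qquad s=\eta/h,\qquad \mu=M_\alpha\sqrt{m+1}\,q^{-m-1}\ge1.$$

Then (3) says that $s\le qd/(27\mu\sqrt h)$. In particular, $s\le q/4$. Choose $\omega\in(0,1)$ so that

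$$\vartheta=\sqrt{1-d^2/4}+2\mu\omega<1.$$

Let $A=G'(u^*)$, so that $\|A\|\le c$. Let $\mathcal B$ be a ball about $u^*$ in which Assumption 1.1 holds and $\|G(u)-u^*-Ae\|\le\omega h\|e\|$.

Suppose that $u_0,\dots,u_K\in\mathcal B$. Define

$$\delta_k=\|x_k-X(u_k)\|,\qquad \epsilon_k=g_k-u^*-Ae_k.$$

Since $f_k=(A-I)e_k+\epsilon_k$ and $e_{k+1}=\bar e_k+\bar f_k$,

$$f_{k+1}=A\bar f_k+\epsilon_{k+1}-\bar\epsilon_k. \tag{4}$$

Contractivity and $\|f_k-F(u_k)\|\le\delta_k$ imply

$$h\|e_k\|\le\|f_k\|+\delta_k,\qquad h\|\Delta u_k\|\le\|\Delta f_k\|+\delta_k+\delta_{k-1}. \tag{5}$$

The first inequality gives $\|\epsilon_k\|\le2\delta_k+\omega\|f_k\|$. The second and (1) give, for $k\ge1$,

$$\delta_k\le\eta(\delta_{k-1}+c\|\Delta u_k\|)\le s(\|\Delta f_k\|+\delta_k+\delta_{k-1}).$$

Put $[y]^2=\sum_{k=0}^Kq^{-2k}\|y_k\|^2$, with the convention $\Delta f_0=0$. Delaying a sequence by one index multiplies this norm by at most $1/q$. Since $s(1+1/q)\le1/2$, we obtain

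$$[\delta]\le2\delta_0+2s[\Delta f],\qquad [\epsilon]\le4\delta_0+4s[\Delta f]+\omega[f]. \tag{6}$$

Assumption 1.2 implies $\|\bar\epsilon_k\|^2\le M_\alpha^2\sum_{j=k-m_k}^k\|\epsilon_j\|^2$, and so $[\bar\epsilon]/q\le\mu[\epsilon]$. By (4) and (6),

$$[f]\le\|f_0\|+8\mu\delta_0+\frac cq[\bar f]+8\mu s[\Delta f]+2\mu\omega[f]. \tag{7}$$

Now let $\lambda=q^2d/(4h)\le1/4$. For $k\ge1$ the vector $(1-\lambda)f_k+\lambda f_{k-1}$ is a candidate in the minimization. Hence

$$\|\bar f_k\|^2+\lambda(1-\lambda)\|\Delta f_k\|^2\le(1-\lambda)\|f_k\|^2+\lambda\|f_{k-1}\|^2. \tag{8}$$

We sum with the weights $q^{-2k}$ and use $\lambda(q^{-2}-1)\le d/2$ to get

$$[\bar f]^2+\lambda(1-\lambda)[\Delta f]^2\le(1+d/2)[f]^2+\|f_0\|^2.$$

The bound on $s$ gives

$$\frac{c^2}{q^2}+\frac{64\mu^2s^2}{\lambda(1-\lambda)}\le1-d+\frac{1024}{2187}\,d\le1-\frac d2.$$

By the Cauchy–Schwarz inequality,

$$\frac cq[\bar f]+8\mu s[\Delta f]\le\sqrt{1-d^2/4}\,[f]+\|f_0\|.$$

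So (7) becomes $(1-\vartheta)[f]\le2\|f_0\|+8\mu\delta_0$. The right side is $O(R_0)$. By (5) and (6), $[e]+[\delta]\le CR_0$ with $C$ independent of $K$.

Finally, $\|e_{K+1}\|\le M_\alpha\max_{j\le K}(\|e_j\|+\delta_j)\le M_\alpha CR_0$. For small $R_0$ this puts $u_{K+1}$ in $\mathcal B$, and the estimate holds for all $K$ by induction. ∎

Letting $q\to1$ gives the lower bound in (2). If one uses only $\|\bar f_k\|\le\|f_k\|$ in place of (8), then (7) requires $\eta=O((1-c)^2/M_\alpha)$. The proof needs nothing from the minimization beyond (8), so it also applies when Assumption 1.2 is imposed as a constraint.

### 2.2. Sharpness of the exponent.

We call a run *divergent* if all of the following hold:

- The maps $X$ and $r$ are linear, with $\|X\|\le c$ and $\|r\|\le1$.
- Every least-squares problem has a unique solution.
- $\liminf_{k\to\infty}\|u_k\|^{1/k}>1$.

A divergent run can be scaled, so its initial data may be taken arbitrarily near $(u^*,x^*)=(0,0)$.

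THEOREM 2. *For every $m\ge1$ there are $C_m$, $M_m$, and $c_m<1$ such that, if $c_m<c<1$ and $\eta\ge C_m(1-c)^{3/2}$, then Anderson($m$) has a divergent run with $N=m+1$ that satisfies Assumption 1.2 with $M_\alpha=M_m$.*

Here is the idea, with $\tau$ of order $1-c$. The residual has one component of size $1$ and an oscillating part of size $\sqrt\tau$. The iterates then oscillate by $\tau^{-1/2}$, so (1) permits errors of size $\eta\tau^{-1/2}$. We design the oscillation so that errors of size $\tau$ overcome the contraction.

We need three lemmas. The first shows that it suffices to verify the tolerance for large $k$.

LEMMA 1. *Let $\|A\|\le c$, and let $u_0$ and $f_0,f_1,\dots$ be given. Take the coefficients from step 3 of Algorithm 1, and set $u_{k+1}=\bar u_k+\bar f_k$ and $g_k=u_k+f_k$. Suppose that*

$$\|g_k-Au_k\|\le\eta\|g_{k-1}-Au_k\|\quad\text{for all }k>k_0. \tag{9}$$

*Then these sequences form a run for $N'=N+1$, $X(u)=(Au,0)$, and $r(g,z)=g$.*

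*Proof.* Let $g_{-1}=0$ and $x_k=(g_k,z_k)$. Set $z_k=0$ for $k\ge k_0$, and $z_{k-1}=\eta^{-1}\|x_k-X(u_k)\|$ for $k=k_0,\dots,0$. Then (1) holds for all $k\ge0$. ∎

The next lemma provides the shape of the oscillation.

LEMMA 2. *For every $m\ge1$ there are an integer $\ell>m$, a number $a>0$, and two-sided sequences $W_k\in R^m$ and $P_k\in R$ with the following properties.*

(i) *Any $m+1$ consecutive $W_k$ are affinely independent, $W_{k+\ell}=-W_k$, and $P_{k+\ell}=P_k+\ell a$.*

(ii) *$\Delta P_j+\langle W_{k+1},\Delta W_j\rangle=0$ for $k-m<j\le k$.*

(iii) *Let $b_k$ be the affine function equal to $1$ at $W_k$ and to $0$ at $W_{k-m},\dots,W_{k-1}$. Then*

$$S=\sum_{k=1}^{\ell}W_k\nabla b_k^T$$

*is nonsingular and $\operatorname{tr}S>\ell$. If $m\ge2$, there is a positive diagonal matrix $D$ such that all eigenvalues of $DS$ have negative real part.*

*Proof.* Let $n=m+2$ and $\rho=1/(2\cos(\pi/n))>1/2$. We first construct unit vectors $v_k\in R^m$, any $m$ consecutive ones forming a basis, such that

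$$v_{k+n}=-v_k,\qquad\langle v_k,v_{k+1}\rangle=-\rho,\qquad\langle v_k,v_{k+j}\rangle=0\quad(2\le j\le m). \tag{10}$$

Families with this orthogonality pattern are known in geometry as Napier cycles; compare [6].

Consider the $n$-dimensional space of sequences with $y_{k+n}=-y_k$, with the inner product summed over $n$ consecutive indices. The symmetric operator $(Qy)_k=y_k-\rho(y_{k-1}+y_{k+1})$ has eigenvalues $1-2\rho\cos((2j+1)\pi/n)\ge0$, $0\le j<n$. Exactly two of them vanish. Let $\iota_k$ be the sequence that is $1$ at $k$ and $0$ at indices not congruent to $k$ modulo $n$. The vectors $v_k=Q^{1/2}\iota_k$ lie in an $m$-dimensional space and satisfy (10). A relation among $m$ consecutive $v_k$ gives an element of $\ker Q$ with two consecutive zeros. Such an element vanishes by the three-term recurrence.

Now let $\ell$ be an odd multiple of $n$, and let $t_k\ne0$ be $\ell$-periodic. Define

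$$W_k=\frac12\sum_{j=k-\ell+1}^kt_jv_j,\qquad P_0=0,\qquad\Delta P_k=-\langle W_{k+1},\Delta W_k\rangle. \tag{11}$$

Then $\Delta W_k=t_kv_k$ and $W_{k+\ell}=-W_k$. The expression in (ii) equals $\sum_{i=j+2}^{k+1}t_it_j\langle v_i,v_j\rangle$, which is zero by (10). Moreover,

$$\Delta P_k=\rho t_kt_{k+1}-\tfrac12t_k^2-\tfrac12\big(\|W_k\|^2-\|W_{k-1}\|^2\big).$$

So (i) holds with

$$\ell a=\sum_{k=1}^{\ell}\big(\rho t_kt_{k+1}-\tfrac12t_k^2\big).$$

Also by (10), $\nabla b_k=-v_{k+1}/(\rho t_k)$. It remains to choose $t$ so that $a>0$ and (iii) holds.

For $m=1$ let $S^*=D=1$. For $m\ge2$ let

$$S^*=\begin{pmatrix}m&-m\\ m&-1\end{pmatrix}\oplus(-I_{m-2}),\qquad D=\operatorname{diag}(1,m+1,1,\dots,1).$$

The matrix $S^*$ is nonsingular and has trace $1$. For $m\ge2$ the leading block of $DS^*$ has trace $-1$ and positive determinant, so all eigenvalues of $DS^*$ have negative real part. Choose $y_1,\dots,y_m\in R^m$ with $S^*=-\rho^{-1}\sum_iy_iv_{i+1}^T$.

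Let $k_i=(2n+1)i$ for $1\le i\le m$, so that $v_{k_i+1}=v_{i+1}$. Let $\ell_0=(2m+3)n$. For the moment put $t_{k_i}=0$. Choose the other $t_k$, $1\le k\le\ell_0$, nonzero and such that

$$\sum_{k=1}^{k_i}t_kv_k=y_i\quad(1\le i\le m),\qquad\sum_{k=1}^{\ell_0}t_kv_k=0.$$

This is possible because each block of free indices has length at least $2n$. The vectors in such a block span $R^m$. They also satisfy a relation with positive coefficients, since any $2n$ consecutive $v_k$ sum to zero. Adding a large multiple of that relation makes all coefficients nonzero.

Append $2nJ$ indices with $t_k=1$, and let $\ell=\ell_0+2nJ$. Then (11) gives $W_0=0$ and $W_{k_i}=y_i$. We have $\ell a=2nJ(\rho-1/2)+O(1)$, and we fix $J$ so large that $a>0$.

Finally, replace each $t_{k_i}$ by $\delta>0$. As $\delta\to0$, the number $a$ remains positive and $\delta S\to S^*$. Hence (iii) holds for small $\delta$. ∎

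LEMMA 3. *Let the bar be formed with the unique coefficients on $k-m,\dots,k$ that sum to $1$ and give $\bar W_k=W_{k+1}$. Consider the scalar equations*

$$y_k-\bar y_{k-1}=\xi_k,\qquad1\le k\le\ell. \tag{12}$$

*If $y$ solves (12) and $L_k$ is the affine function with $L_k(W_j)=y_j$ for $k-m\le j\le k$, then*

$$L_\ell=L_0+\sum_{k=1}^{\ell}\xi_kb_k. \tag{13}$$

*There is a solution with $y_{k+\ell}=y_k$ if and only if $\sum\xi_kb_k(0)=0$. There is a solution with $y_{k+\ell}=-y_k$ if and only if $\sum\xi_k\nabla b_k=0$.*

*Proof.* Since $\bar y_{k-1}=L_{k-1}(W_k)$, we have $L_k=L_{k-1}+\xi_kb_k$, which gives (13). The condition $y_{k+\ell}=\pm y_k$ for $-m\le k\le0$ means that $L_\ell(x)=\pm L_0(-x)$. As $L_0$ varies, $L_0(-x)-L_0(x)$ ranges over all linear functions, and $-L_0(-x)-L_0(x)$ ranges over all constants. ∎

*Proof of Theorem 2.* Take the data of Lemma 2, with $D=1$ if $m=1$. We will fix a large $\sigma$ and then let $\tau>0$ be small. In the first two steps all sequences are two-sided and all windows have $m+1$ entries.

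*Step 1: the residuals.* Define

$$\gamma=e^{\tau a},\quad\Gamma=I-\tfrac12\tau\sigma D,\quad p_k=e^{\tau P_k},\quad w_k=\gamma^k\Gamma W_k,\quad f_k=(p_k,\sqrt\tau\,w_k).$$

Let $\pi_j=(p_j-1)/\tau$, which extends smoothly to $\tau=0$ with value $P_j$. If $\sum\alpha_j=1$, then

$$\frac{\|\sum\alpha_jf_j\|^2-1}{\tau}=2\sum\alpha_j\pi_j+\tau\Big(\sum\alpha_j\pi_j\Big)^2+\Big\|\sum\alpha_jw_j\Big\|^2.$$

At $\tau=0$ the right side is a strictly convex quadratic on the constraint set, by (i). So the minimizer is unique and is smooth in $\tau$ near $0$. The same holds for the shorter windows $\{0,\dots,k\}$ with $k<m$.

Since $f_{k+\ell}=\gamma^\ell\operatorname{diag}(1,-I)f_k$, the coefficients for full windows are $\ell$-periodic. Hence all coefficients are bounded independently of $k$ and of small $\tau$.

The normal equations are

$$\bar p_k\,\Delta\pi_j+\langle\Gamma\bar w_k,\ \gamma^jW_j-\gamma^{j-1}W_{j-1}\rangle=0,\qquad k-m<j\le k.$$

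They determine $\Gamma\bar w_k/\bar p_k$ as a smooth function of $\tau$ that does not involve $\sigma$. By (ii), its value at $\tau=0$ is $W_{k+1}$. Thus the coefficients at $\tau=0$ are those of Lemma 3, and the first-order term of $\bar p_k=1+\tau\bar\pi_k$ does not involve $\sigma$ either. We expand $\Gamma$ in $w_{k+1}$ and $\Gamma^{-1}$ in $\bar w_k$ to obtain

$$\lim_{\tau\to0}\frac{w_{k+1}-\bar w_k}{\tau}=-\sigma DW_{k+1}-\zeta_{k+1}, \tag{14}$$

where $\zeta_{k+1}$ is independent of $\sigma$.

*Step 2: the map and the errors.* We look for

$$A=\operatorname{diag}(1-\tau\lambda,\ I-\tau B),\qquad\epsilon_k=(\tau E_k,\ \tau^{3/2}Z_k)$$

that satisfy (4), with $E_{k+\ell}=\gamma^\ell E_k$ and $Z_{k+\ell}=-\gamma^\ell Z_k$. This requires, for $1\le k\le\ell$,

$$E_k-\bar E_{k-1}=\lambda\bar p_{k-1}+\frac{p_k-\bar p_{k-1}}{\tau},\qquad Z_k-\bar Z_{k-1}=B\bar w_{k-1}+\frac{w_k-\bar w_{k-1}}{\tau}. \tag{15}$$

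This is a finite linear system in $(E,\lambda,Z,B)$ whose data are continuous at $\tau=0$. By (14), the right sides at $\tau=0$ are

$$\lambda+P_k-\bar P_{k-1}\qquad\text{and}\qquad(B-\sigma D)W_k-\zeta_k.$$

Since $b_k(0)=1-\langle\nabla b_k,W_k\rangle$, we have $\sum b_k(0)=\ell-\operatorname{tr}S$. For $y=P$, property (i) gives $L_\ell(0)=L_0(0)+\ell a$, so (13) implies $\sum(P_k-\bar P_{k-1})b_k(0)=\ell a$. By Lemma 3, the limiting system is solvable exactly when $\lambda$ and $B$ equal

$$\lambda_0=\frac{\ell a}{\operatorname{tr}S-\ell}>0,\qquad B_0=\sigma D+\Big(\sum_{k=1}^{\ell}\zeta_k\nabla b_k^T\Big)S^{-1}.$$

Fix $\sigma$ so large that $B_0+B_0^T$ is positive definite and, if $m\ge2$, all eigenvalues of $B_0S$ have negative real part.

Because $\operatorname{tr}S\ne\ell$ and $S$ is nonsingular, the same argument solves the limiting system with any additional forcing. Its matrix therefore has full row rank. Hence (15) has solutions for small $\tau$ that converge to a solution of the limiting system. In particular, there is $c_0>0$ such that $\|A\|\le1-c_0\tau$ for small $\tau$.

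Let $V_k=w_k-\tau Z_k$ and

$$U_k=(A-I)^{-1}(f_k-\epsilon_k)=-\left(\frac{p_k-\tau E_k}{\tau\lambda},\ \frac{B^{-1}V_k}{\sqrt\tau}\right). \tag{16}$$

Equation (4) is equivalent to $U_{k+1}=\bar U_k+\bar f_k$. Since $\Delta V_k\to\Delta W_k\ne0$, there are $c_1,c_2>0$, independent of small $\tau$, such that

$$\|\epsilon_k\|\le c_1\tau\gamma^k,\qquad\|A\Delta U_k\|\ge c_2\tau^{-1/2}\gamma^k,\qquad\|U_k\|\ge\gamma^k. \tag{17}$$

These bounds hold over one period, and hence for all $k$.

We still have to reach this orbit from an empty history. We will construct sequences as in Lemma 1 that use the residuals $f_k$ for $k\ge0$ and satisfy

$$u_k=U_k+o(\gamma^k)\quad\text{as }k\to\infty. \tag{18}$$

*Step 3: the start for $m\ge2$.* Take any $u_0$ and prescribe the residuals $f_k$ for $k\ge0$. For $k\ge m$, each component of $u_k-U_k$ solves $y_{k+1}=\bar y_k$. We claim that every solution of this periodic recurrence is $o(\gamma^k)$.

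Let $Y_k\in R^m$ be the solution with $Y_j=V_j$ for $-m\le j\le0$. These initial vectors are affinely independent, so every scalar solution is an affine function of $Y_k$. By (15),

$$V_k-\bar V_{k-1}=-\tau B\bar w_{k-1}.$$

Thus $(Y_k-V_k)/\tau$ converges, for $k\le\ell$, to the solution of (12) with zero initial values and forcing $B_0W_k$. By (13), for $-m<j\le0$,

$$\Delta Y_{j+\ell}=\Delta V_{j+\ell}+\tau B_0S\,\Delta W_{j+\ell}+o(\tau).$$

The $m$ vectors $\Delta V_{j+\ell}=-\gamma^\ell\Delta Y_j$ converge to the basis $\Delta W_{j+\ell}$. Therefore there is a constant vector $y^0$ such that

$$Y_{k+\ell}=\Phi Y_k+y^0,\qquad\Phi=-\gamma^\ell\big(I+\tau B_0S+o(\tau)\big).$$

This holds for $-m\le k\le0$, and then for all larger $k$ by periodicity. For small $\tau$ the spectral radius of $\Phi$ is less than $\gamma^\ell$. Since $\gamma>1$, we conclude that $Y_k=o(\gamma^k)$. The claim, applied from time $\ell$ on, gives (18).

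*Step 4: the start for $m=1$.* Here we reach the orbit exactly. We begin at the index $-J-1$ and redefine the residuals with negative indices.

Let $z=f_0-2\Delta U_1$. By (16), its first component is $O(1)$ and its second has exact order $\tau^{-1/2}$. So $z$ is not parallel to $f_0$. Choose an integer $J\ge1$ and $\theta\in(0,1]$ such that $(1+\theta)^J-1=\|z\|/\|f_0\|$. Put

$$f_{-1}=\frac{\|f_0\|}{\|z\|}\,z,\qquad f_{k-1}=(1+1/\theta)f_k\quad(-J\le k\le-1).$$

The first step is a Picard step. For $-J\le k\le-1$, the unique minimizer has $\bar f_k=f_k+\theta\Delta f_k=0$, so

$$u_{k+1}-g_k=\theta(f_k+u_k-g_{k-1}).$$

By induction, $u_{k+1}-g_k=((1+\theta)^{k+J+1}-1)f_k$. In particular, $u_0-g_{-1}=z$.

The residuals $f_{-1}$ and $f_0$ are distinct and have equal norms. Hence

$$u_1=\tfrac12(g_{-1}+g_0)=u_0+\tfrac12(f_0-z)=u_0+\Delta U_1.$$

Translating the initial iterate translates all iterates, so we may arrange that $u_0=U_0$. Then $u_k=U_k$ for all $k\ge0$. The added steps have $\sum_j|\alpha_j^k|\le3$.

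*Step 5: the tolerance.* We have $g_k-Au_k=\epsilon_k-(A-I)(u_k-U_k)$. So (17) and (18) imply, for small $\tau$ and all sufficiently large $k$,

$$\|g_k-Au_k\|\le2c_1\tau\gamma^k,$$

$$\|g_{k-1}-Au_k\|\ge\|A\Delta u_k\|-\|g_{k-1}-Au_{k-1}\|\ge\tfrac12c_2\tau^{-1/2}\gamma^k.$$

Thus (9) holds whenever $\eta\ge(4c_1/c_2)\tau^{3/2}$. Take $\tau=(1-c)/c_0$. Lemma 1 gives a run, and it is divergent by (17) and (18). ∎

For $c$ near $1$, the range $C_m(1-c)^{3/2}\le\eta<(1-c)/(1+c)$ is nonempty. In that range Picard iteration converges for every admissible inner solver, while Anderson($m$) can diverge with coefficients bounded independently of $c$.

The loss comes from the initial iterate of the inner solve. Suppose that $r$ is the identity, $G$ is affine, and the solve starts from the mixed state $u_k=\bar x_{k-1}$ instead of $x_{k-1}$. Then $\|\epsilon_k\|\le\eta'\|f_k\|$ with $\eta'=\eta/(1-\eta)$, which is an error of the kind studied in [13]. By (4),

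$$(1-\eta')\|f_{k+1}\|\le(c+M_\alpha\eta')\max_{k-m_k\le j\le k}\|f_j\|.$$

So $\eta<(1-c)/(M_\alpha+2)$ suffices for convergence. This remedy needs access to the inner state, which a black-box code may not provide.

## 3. Examples.

The two examples in this section show that arbitrarily accurate inner solves can lead to divergence while $c$ stays away from $1$. Each run has bounded coefficients, but the bound grows as $\eta\to0$.

### 3.1. A multiple of the identity.

THEOREM 3. *Let $m\ge2$ and $c\in(0,1)$. For every sufficiently small $\eta>0$, Anderson($m$) has a divergent run for $G(u)=cu$ on $R^m$ that satisfies Assumption 1.2 with*

$$M_\alpha=\frac{13(1-c)}{c\,\eta}.$$

*Proof.* Let $h=1-c$ and $s=c\eta/(3h)$. Define points $Q_k=(y_k,\phi_k)$ in the plane by

$$Q_0=(c,-1),\qquad Q_1=\dots=Q_{m-1}=(1,-1),\qquad Q_k=2^{k-m}\big(1,\ 1+(-1)^ks\big)\quad(k\ge m).$$

For $k\ge m$ we will choose coefficients with sum $1$ such that

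$$\bar y_k=y_{k+1},\qquad\bar\phi_k=0,\qquad\alpha_k^k\ne0,\qquad\alpha_{k-m}^k\ne0. \tag{19}$$

For $m\le k<2m$ we use only $Q_{k-m}$, $Q_{k-1}$, and $Q_k$. At $s=0$ these points are not collinear. The weights are $(-1/h,\ 1/2+1/h,\ 1/2)$ if $k=m$, and $(y_k,\ -2y_k,\ 1+y_k)$ otherwise. So for small $s$ we can satisfy (19) with weights bounded independently of $s$.

For $k\ge2m$ let $\mu_k=-(4+2(-1)^k/s)/3$, and define the weights by

$$\sum_{i=0}^m\alpha_{k-i}^kt^i=3-2t+\mu_k(1-t)(1-2t)+\varepsilon t^{m-3}(1-t)(1-4t^2).$$

The last term is omitted if $m=2$. Otherwise $\varepsilon>0$ is small and is chosen after $s$. The values of this polynomial at $1$, $1/2$, and $-1/2$ are $1$, $2$, and $-2(-1)^k/s$. This gives (19). Also,

$$\sum_j|\alpha_j^k|\le14+\frac4s=14+\frac{12h}{c\eta}.$$

Hence all the weights obey the stated bound when $\eta$ is small.

Next define $z_k\in R^{m-1}$. Let $z_0=0$, let $z_1,\dots,z_{m-1}$ be a basis, and determine $z_k$ for $k\ge m$ from $\bar z_k=0$. For $k\ge2m$ this recurrence has period two. Its two-step matrix has the eigenvalue $4$, because $\phi$ is a solution. When $\varepsilon=0$ the recurrence has order two, and its determinant shows that the only other nonzero eigenvalue is

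$$\frac{\mu_k\mu_{k+1}}{(3+\mu_k)(3+\mu_{k+1})}.$$

This tends to $1$ as $s\to0$. So for small $s$ and $\varepsilon$ the eigenvalue $4$ is simple and dominant, and $z_k=O(2^k)$. We scale the basis so that $\|z_k\|\le sy_k/10$ for $k\ge m$.

Put $u_0=(c,0)$ and $f_k=-h(\phi_k,z_k)$. For $k<m$ the unique minimizer puts all its weight on $f_0$, so $u_{k+1}=(1,0)$. The vectors $f_0,\dots,f_{m-1}$ are a basis of $R^m$. By (19) and induction, so are any $m$ consecutive residuals. For $k\ge m$ our weights are therefore the only ones with sum $1$ and $\bar f_k=0$, so they are the unique minimizer. Thus $u_k=(y_k,0)$ for all $k$.

For $k>m$,

$$\|g_k-cu_k\|\le1.1\,hsy_k,\qquad\|g_{k-1}-cu_k\|\ge\tfrac12(c-1.1\,hs)\,y_k.$$

Since $hs=c\eta/3$, (9) holds for small $\eta$. Lemma 1 completes the proof. ∎

Hence $\eta_m(c,M_\alpha)\le13(1-c)/(cM_\alpha)$ when $m\ge2$ and $M_\alpha$ is large, depending on $m$ and $c$. With Theorem 1, this gives the exact order $1/M_\alpha$.

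### 3.2. One pseudo-time step per solve.

The runs above use designed errors, and Lemma 1 may make the initial inner error much larger than the initial outer error. The next example has neither feature. Let $N=N'=1$, $X(u)=cu$, and $r(x)=x$. The inner solver is

$$x_k=\eta x_{k-1}+(1-\eta)cu_k. \tag{20}$$

This is one backward Euler step for $x'=X(u_k)-x$, and it satisfies (1) with equality. With this solver Picard iteration converges for every $\eta\in(0,1)$, with factor $\eta+(1-\eta)c$.

THEOREM 4. *For every sufficiently small $\eta>0$ there are $c$ and $(u_0,x_{-1})$ such that Anderson(1) with the solver (20) has a divergent run with bounded coefficients. They can be chosen so that $c\to1/2$ and $x_{-1}/X(u_0)\to1$ as $\eta\to0$.*

*Proof.* Define $b$ by $(1-\eta)c=b/(1+b)$, and let $\kappa=\eta(1+b)$. Then $f_k=-(x_k-\kappa x_{k-1})/b$. If $f_k\ne f_{k-1}$, the minimizer is unique and

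$$u_{k+1}=\frac{f_kx_{k-1}-f_{k-1}x_k}{f_k-f_{k-1}}.$$

The ratios $t_k=x_k/x_{k-1}$ therefore satisfy

$$t_{k+1}=\eta+\frac{\eta b\,(t_k-t_{k-1})}{t_k\big(t_kt_{k-1}-(1+\kappa)t_{k-1}+\kappa\big)},\qquad k\ge1. \tag{21}$$

We can choose $t_0$ freely through $u_0/x_{-1}$. The Picard step gives $t_1=\eta+b/(1+b)$.

Write $t_{3j-1}=\eta y_j$, $t_{3j}=\beta_j$, and $t_{3j+1}=1/\nu_j$. Three steps of (21) take $(\beta,\nu)=(\beta_j,\nu_j)$ to $(y,\beta',\nu')=(y_{j+1},\beta_{j+1},\nu_{j+1})$, where

$$y=1+\frac{b\nu(1-\beta\nu)}{\beta-(1+\kappa)\beta\nu+\kappa\nu},\qquad\beta'=\eta+\frac{b(1-\eta y\nu)}{y(1+\kappa-\eta y-\kappa\nu)},$$

$$\nu'=\frac{\beta'R}{\eta\beta'R+b(\beta'-\eta y)},\qquad R=\beta'y-(1+\kappa)y+1+b. \tag{22}$$

At $\eta=0$ these equations give, for $j\ge1$,

$$\beta_j=\frac b{y_j},\qquad\nu_j=\frac{1+2b-y_j}{b},\qquad y_{j+1}=\psi(y_j,b),$$

where

$$\psi(y,b)=1+\frac{(1+2b-y)(2y-1-2b)}{y-1-b}.$$

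For $b=1$ we have $\nu_0=2$. The choice $\beta_0=1$ then gives the solution

$$(y_j,\beta_j,\nu_j)=(3,\tfrac13,0)\ \text{ for odd }j,\qquad(y_j,\beta_j,\nu_j)=(1,1,2)\ \text{ for even }j.$$

No denominator in (22) vanishes along this solution.

We continue this solution by Perron's method. Regard (22) as an equation for $\beta_0$ and $(y_j,\beta_j,\nu_j)_{j\ge1}$. Use the Banach space of sequences whose even and odd subsequences converge, with the supremum norm. We have $\psi_y(1,1)=\psi_y(3,1)=-3$. After we eliminate $\dot\beta_j$ and $\dot\nu_j$ for $j\ge1$, the linearized equations are

$$\dot y_1-2\dot\beta_0=\xi_0,\qquad\dot y_{j+1}+3\dot y_j=\xi_j\quad(j\ge1).$$

The shift has norm $1$, so this system has a bounded inverse. The implicit function theorem gives a solution that depends smoothly on $(\eta,b)$ near $(0,1)$.

Since $\psi_b(3,1)=6$ and $\psi_b(1,1)=4$, at $(\eta,b)=(0,1)$ we have $\partial_by_j=7/4$ and $\partial_b\nu_j=1/4$ for every odd $j$. Hence $\partial_b\nu_j\ge1/8$ near $(0,1)$, uniformly in odd $j$. Let $\nu_\infty$ be the limit of $\nu_j$ over odd $j$. For each small $\eta>0$ there is an interval of values $b=1+O(\eta)$ on which

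$$\eta^3<\nu_\infty<2\eta^3.$$

Each $\nu_j$ vanishes for at most one such $b$. We choose $b$ outside this countable set.

All $t_k$ are now finite and nonzero, and no denominator in (21) vanishes. So the ratios define a run with unique minimizers. They converge to a cycle of period six with the same properties, which implies that the coefficients are bounded. The product of the six limiting ratios is

$$(1+o(1))\,\frac{\eta^2}{2\nu_\infty}\ge\frac{1+o(1)}{4\eta}>1.$$

Thus $|x_k|$ grows geometrically. None of the limiting ratios equals $\eta$, by (22) and $\nu_\infty\ne0$. Hence $u_k=(t_k-\eta)x_{k-1}/((1-\eta)c)$ grows geometrically as well. The last assertion follows from $b\to1$ and $\beta_0\to1$. ∎

The cycle in this proof is unstable, so the theorem concerns special initial data. It shows that no positive tolerance guarantees local convergence of Anderson(1) over all contraction constants near $1/2$, even for the solver (20).

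## 4. Conclusions.

With warm-started inner solves at a fixed, sufficiently small relative tolerance, the local improvement theorem of [11] becomes a convergence theorem. For fixed depth and a fixed, sufficiently large coefficient bound, the critical tolerance has order $(1-c)^{3/2}$, against $1-c$ for Picard iteration. For fixed $m\ge2$ and $c$, it has order $1/M_\alpha$.

We have proved sharpness in each of these two parameters separately. We have not determined the critical tolerance when both vary together, or its dependence on $m$. The results are worst-case statements. They are consistent with the sensitivity reported in [11], but do not identify its cause in those particular computations.
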